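# Semiparametric Efficiency in Partially Linear Varying Coefficient Modal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much information a sample carries about the constant coefficients of a *semiparametric partially linear varying coefficient (SPLVC) modal regression*. The covariates are bounded, the index is scalar, and the coefficient functions have two derivatives. The error densities have three bounded derivatives and obey a known cubic bound on their asymmetry near the mode. We judge an estimator of a linear contrast by the larger of its probabilities of overestimating and of underestimating by $tn^{-2/7}$. The local asymptotic minimax value of this risk is exactly $\Phi(-\sqrt{\mathcal I t^{7/2}})$. The information $\mathcal I$ is obtained by partialling out the other regressors in a weighted $L^{7/2}$ norm, where mean regression uses $L^2$. A feasible three-stage estimator attains the bound by giving each observation its own bandwidth. Three consequences follow. Not knowing the varying coefficients is costless if and only if a nonlinear orthogonality condition holds, and this can fail for a centered, randomized treatment. One-step estimators with a common bandwidth can have arbitrarily low efficiency, whatever their kernel and weights. With two or more constant coefficients, no estimator of the coefficient vector is efficient for all contrasts.

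**Keywords:** Efficiency bound, Modal regression, Oracle property, Partially linear varying coefficient, Variable bandwidth.

**JEL Classification:** C13, C14, C21.

## 1 Introduction

Once the rate of convergence in a semiparametric model is known, the next task is to find the best attainable precision at that rate. Consider i.i.d. observations from

$$Y=X^T\alpha(U)+Z^T\beta+\epsilon, \tag{1.1}$$

where $X\in\mathbb R^p$, $Z\in\mathbb R^k$, $U\in[0,1]$, and the function $\alpha$ is unknown. Write $W=(X,U,Z)$. When $\epsilon$ has conditional mean zero, the task is complete. One removes from $Z$ its weighted least squares projection on $X$ given $U$, and the weighted second moment of the residual is the information about $\beta$ (Robinson, 1988; Chamberlain, 1992; Ahmad et al., 2005).

Modal regression requires instead that $\epsilon$ have conditional mode zero. It was introduced by Lee (1989), developed for skewed errors by Kemp and Santos Silva (2012) and Yao and Li (2014), and extended to partially linear models by Krief (2017). Ullah et al. (2023) study (1.1) in this setting and estimate $\beta$ at the rate $n^{-2/7}$. They note in their first footnote that Robinson's transformation may be inappropriate because modes do not add. They also state, in their Theorem 2.4, that their estimator behaves as though $\alpha$ were known. Together these remarks raise a question. *What replaces partialling out for the mode, and how much information about $\beta$ is lost by not knowing $\alpha$?*

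We show that partialling out survives in a different norm. For scalar $\beta$, under the conditions of Section 2.3, the information is

$$\mathcal I=\frac{16}{105}\,\min_{\gamma(\cdot)}\ \mathbb E\Big[\omega(W)\,\big|Z-X^T\gamma(U)\big|^{7/2}\Big], \tag{1.2}$$

where $\omega$ is an explicit weight. No estimator has local minimax tail risk below $\Phi(-\sqrt{\mathcal It^{7/2}})$, and we construct one that attains this value. Its bandwidth for an observation is proportional to the square root of that observation's absolute residual in (1.2), after a local rescaling. The efficient treatment of a randomized binary regressor illustrates the difference from mean regression. With homogeneous errors and treatment probability $0.1$, the regressor should be centered at $0.293$, not at $0.1$.

The earlier optimality theory for modes concerns rates and kernels. Romano (1988) proved that $n^{-2/7}$ is the minimax rate for the mode of a density with three derivatives. Eddy (1980) and Granovsky and Müller (1991) studied optimal kernels. The closest regression result we know is that of Yamasaki and Tanaka (2019). They show that the biweight minimizes asymptotic mean squared error among nonnegative kernels in linear modal regression with one bandwidth. Our bound applies to all estimators, allows the nuisance function $\alpha$, and shows that one bandwidth is generally not enough.

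Several of our tools are borrowed. The asymmetry bound is of the kind introduced by Sacks and Ylvisaker (1978). Matching a hardest pair of distributions with a linear procedure is the method of Donoho and Liu (1991) and Donoho (1994), developed for inference by Armstrong and Kolesár (2018). Armstrong and Kolesár (2021) show that bias-aware weights for moment conditions differ from the usual efficient weights. Estimating different nuisance objects on different folds follows Newey and Robins (2018). What we add is the solution (1.2), its attainment with unknown nuisance functions, and its consequences.

Section 2 gives the bound and the estimator. Section 3 treats the oracle property, common bandwidths and joint efficiency. Section 4 evaluates the formulas in examples, and Section 5 concludes. The supplement contains all proofs.

## 2 Efficient SPLVC Modal Regression

### 2.1 Modal Information

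Let $V=(X^T,Z^T)^T$, and let $f(y|w)$ be the conditional density of $\epsilon$. Its height and curvature at the mode are

$$\nu(w)=f(0|w),\qquad c(w)=-f''(0|w).$$

A known function $L(w)$ bounds its asymmetry through $|f(y|w)-f(-y|w)|\le 2L(w)|y|^3$ for small $y$. A known constant $A>1$ bounds these quantities and the design, as specified in Section 2.3. Put $\omega=c^{7/2}L^{-3/2}\nu^{-1}$.

For a contrast $a^T\beta$ with $a\ne0$, define

$$J_a=\min_{a^Td=1,\ \gamma(\cdot)}\mathbb E\big[\omega\,|Z^Td-X^T\gamma(U)|^{7/2}\big],\qquad \mathcal I_a=\frac{16}{105}J_a . \tag{2.1}$$

By Lemma S2 the minimizing residual $r_a=Z^Td_a-X^T\gamma_a(U)$ exists, is unique and is bounded. The same lemma shows that the instrument $\psi_a=\omega|r_a|^{3/2}r_a/(cJ_a)$ satisfies

$$\mathbb E[c\psi X\mid U]=0,\qquad \mathbb E[c\psi Z]=a. \tag{2.2}$$

**Remark 1. (The Exponent)** The following informal calculation explains (2.1). Moving the mode by $\mu$ requires adding a slope $c\mu$ to the density. The asymmetry bound allows this perturbation to vanish at distance $h=(c|\mu|/L)^{1/2}$ from the mode. Its chi-square cost is then of order $(c\mu)^2h^3/\nu=\omega|\mu|^{7/2}$.

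### 2.2 Three-Stage Estimators

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\phi_b(y)=\phi(y/b)/b$. Set $H=n^{-1/9}$ and $h=n^{-1/7}$. Divide $[0,1]$ into $N=\lceil n^{1/7}\rceil$ equal intervals $I$ with midpoints $u_I$, and let $D=(V^T,N(U-u_I)V^T)^T$ when $U\in I$. On a subsample of size $m$, the local linear modal objective is

$$Q_{I,b}(\vartheta)=\frac Nm\sum_i 1\{U_i\in I\}\,\phi_b(Y_i-D_i^T\vartheta).$$

All splits below are into equal parts, and we ignore rounding. Fix a tolerance $t>0$.

**Algorithm 1.** Split the sample into three folds and run one stage on each.

* **First stage.** On half of the fold, let $\vartheta^0$ maximize $Q_{I,H}$ over $\{\vartheta\in n^{-1}\mathbb Z^{2(p+k)}:\|\vartheta\|\le n\}$. On the same half, put $\hat\Gamma=-\nabla^2Q_{I,H}(\vartheta^0)$ and $\vartheta^1=\vartheta^0+\hat\Gamma^{-1}\nabla Q_{I,h}(\vartheta^0)$. On the other half, put $\vartheta^2=\vartheta^1+\hat\Gamma^{-1}\nabla Q_{I,h}(\vartheta^1)$. Doing this for every $I$ gives a piecewise linear estimate $\tilde\theta(u)$ of $\theta(u)=(\alpha(u)^T,\beta^T)^T$. Let $\tilde\alpha$ be its first $p$ coordinates, and let $\tilde\beta$ be the integral over $[0,1]$ of its last $k$.

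* **Second stage.** Split the fold into three parts, and repeat the first stage on the first part. On the second part, average $\phi_H$ and $-\phi_H''$ of the resulting residuals within cubes in $w$ of side $1/\lceil\log n\rceil$. Clip these averages to $[1/A,A]$ to obtain $\hat\nu$, $\hat c$ and $\hat\omega$. On the third part, minimize the sample version of (2.1) over $d$ and over step functions $\gamma$ on $\lceil\log n\rceil$ equal intervals, subject to $\|d\|,\|\gamma\|_\infty\le A^{10}/\|a\|$. This gives $\hat r$, $\hat J$ and the plug-in instrument $\hat\psi$.

* **Third stage.** With $\hat\epsilon_i=Y_i-X_i^T\tilde\alpha(U_i)-Z_i^T\tilde\beta$, compute on the last fold

$$a^T\tilde\beta+\frac3n\sum_i\frac{15}{4}\,\hat\psi(W_i)\,\frac{\hat\epsilon_i}{h_i^3}\Big(1-\frac{\hat\epsilon_i^2}{h_i^2}\Big)_+,\qquad h_i=n^{-1/7}\Big\{\frac{t\,\hat c(W_i)\,|\hat r(W_i)|}{L(W_i)}\Big\}^{1/2}. \tag{2.3}$$

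Rotate the roles of the folds and average the three results to obtain $\hat T_{a,t}$. Terms with $h_i=0$ are zero, and any other undefined quantity may be set arbitrarily.

The update in (2.3) is the derivative of a biweight kernel. To compare it with other choices, call $s(w,v)$ a *score* if it has the following properties:

* It is odd and Lipschitz in $v$, with $|s|+|\partial_vs|\le Ce^{-|v|/C}$ for some $C$.
* Its instrument $\psi(w)=\int v\,s(w,v)\,dv$ satisfies (2.2).

The *one-step estimator* $T_s$ replaces the summand in (2.3) by $n^{2/7}\hat s(W_i,n^{1/7}\hat\epsilon_i)$, where $\hat s$ is computed on the second-stage fold. We require that $\hat s$ be odd and obey such an envelope with probability tending to one. We also require $\mathbb E\int|\hat s-s|\,dv\to0$ in probability along the local sequences defined next. Here and below, expectations over $W$ hold estimated functions fixed. Define

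$$B(s)=\mathbb E\Big[L\int|s|\,|v|^3dv\Big],\qquad S^2(s)=\mathbb E\Big[\nu\int s^2dv\Big].$$

### 2.3 Asymptotic Properties

The constant $A$ and the measurable function $L$, with $1/A\le L\le A$, are known. The constant $M$ is arbitrary and is not used by the estimator.

**C1** $\|V\|\le A$, the density of $U$ lies in $[1/A,A]$, and the smallest eigenvalue of $\mathbb E[VV^T|U]$ is at least $1/A$.

**C2** $\alpha$ is twice continuously differentiable. The vector $\beta$, the function $\alpha$ and its first two derivatives are bounded in norm by $M$.

**C3** Each $f(\cdot|w)$ has three continuous derivatives bounded by $M$, and $f(y|w)\le f(0|w)-\min(y^2,1)/M$ for all $y$. The height and curvature at the mode lie in $[1/A,A]$.

**C4** $|f(y|w)-f(-y|w)|\le2L(w)|y|^3$ for $|y|\le1/M$.

We fix a base law $P_0$, with parameters $(\alpha_0,\beta_0,f_0)$, that satisfies C1–C4 and one interiority condition. The symbols $\nu,c,\omega,r_a$ and $\mathcal I_a$ refer to $P_0$.

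**C5** $\nu$ and $c$ take values in a compact subset of $(1/A,A)$. The derivative $f_0'''(y|w)$ is continuous at $y=0$ uniformly in $w$, and $\sup_w|f_0'''(0|w)|/L(w)<6$.

C1 and C2 are the usual design and smoothness requirements. C3 gives a well-separated mode with the smoothness for which $n^{-2/7}$ is the right rate. C4 limits the skewness, which is the source of smoothing bias. No smoothness of the error density in the covariates is assumed.

A sequence $(P_n)$ is *local* if it meets three requirements:

* It eventually satisfies C1–C4 with one $M$, which may depend on the sequence.
* The law of $W$ is the same as under $P_0$.
* $\beta_n\to\beta_0$, $\alpha_n\to\alpha_0$ uniformly, and $f_n^{(j)}\to f_0^{(j)}$ uniformly in $(y,w)$ for $j\le2$.

The risk of an estimator sequence $T=(T_n)$ is

$$R(T;a,t)=\sup_{(P_n)\ \text{local}}\ \limsup_{n\to\infty}\ \max_{\pm}\ P_n\big\{\pm n^{2/7}(T_n-a^T\beta_n)\ge t\big\}.$$

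In a regular model, the analogous risk at rate $\sqrt n$ has minimum $\Phi(-\sqrt{It^2})$, where $I$ is the Fisher information.

**Theorem 2.1.** *Under C1–C5, for every $a\ne0$, $t>0$ and estimator $T$,*

$$R(T;a,t)\ge\Phi\Big(-\sqrt{\mathcal I_a\,t^{7/2}}\Big).$$

The estimator may depend on $P_0$, so the bound holds even when the design is known. We next describe every one-step estimator.

**Theorem 2.2.** *Under C1–C5, let $s$ be a score. Along every local sequence there are constants $b_n$ with $\limsup|b_n|\le B(s)$ such that*

$$n^{2/7}(T_s-a^T\beta_n)-b_n\xrightarrow{d}\mathcal N\big(0,S^2(s)\big).$$

*Moreover, $R(T_s;a,t)=\Phi\big(-\{t-B(s)\}/S(s)\big)$.*

**Theorem 2.3.** *Under C1–C5, the estimator of Algorithm 1 is a one-step estimator with $B=3t/7$ and $S^2=15/(7J_at^{3/2})$. Consequently,*

$$R(\hat T_{a,t};a,t)=\Phi\Big(-\sqrt{\mathcal I_a\,t^{7/2}}\Big).$$

The algorithm does not use $P_0$, so it is efficient at every base law. The tolerance $t$ enters only as a common factor in the bandwidths. Multiplying $L$ by a constant changes only that factor as well.

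**Remark 2. (Confidence Limits)** For $z>0$, replace $t$ in each rotation by $\{105z^2/(16\hat J)\}^{2/7}$, and let $\hat t$ be the average of the three values. The estimated scores still converge, so Theorem 2.2 applies. Each one-sided limit $\hat T\pm\hat t\,n^{-2/7}$ therefore has asymptotic coverage at least $\Phi(z)$ along every local sequence, without undersmoothing.

## 3 Consequences of the Bound

### 3.1 Oracle Property

If $\alpha$ is known, the theorems apply to $Y-X^T\alpha(U)$ with $p=0$. The information becomes

$$\mathcal I_a^o=\frac{16}{105}\min_{a^Td=1}\mathbb E\big[\omega|Z^Td|^{7/2}\big].$$

Let $d^o$ be the minimizer.

**Corollary 3.1.** *Under C1–C5, $\mathcal I_a\le\mathcal I_a^o$, with equality if and only if*

$$\mathbb E\big[\omega\,|Z^Td^o|^{3/2}(Z^Td^o)\,X\mid U\big]=0\quad\text{a.s.}$$

Independence of a centered $Z$ from $(X,U)$ does not imply this condition, even when $\omega$ is constant. Also, $\mathcal I_a$ is close to zero when $Z$ is close to a varying coefficient combination of $X$, while an estimator that knows $\alpha$ is unaffected. The oracle statement of Ullah et al. (2023) is made at a fixed law. Theorem 2.1 shows that, in such designs, no estimator can have that property along all local sequences.

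### 3.2 Common Bandwidths

Rescaling all bandwidths by $\lambda$ replaces $s$ by $\lambda^{-2}s(w,v/\lambda)$. This multiplies $B$ by $\lambda^2$ and $S^2$ by $\lambda^{-3}$. By Theorem 2.2 the best $\lambda$ makes $B=3t/7$, and the resulting risk is $\Phi(-\sqrt{\mathcal I(s)t^{7/2}})$, where

$$\mathcal I(s)=\frac{16}{49}\Big(\frac37\Big)^{3/2}\frac1{B(s)^{3/2}S^2(s)}. \tag{3.1}$$

The minimum over $\lambda$ of $B^2+S^2$ is proportional to $\mathcal I(s)^{-4/7}$. Thus $\mathcal I(s)/\mathcal I_a$ is a ratio of equivalent sample sizes under either criterion.

A score has a *common bandwidth* if $s(w,v)=\psi(w)\kappa(v)$ with $\int v\kappa(v)\,dv=1$. This permits any kernel and any observation weights. Put $\xi=c|r_a|/L$, so that $J_a=\mathbb E[L^2\nu^{-1}\xi^{7/2}]$. The weak-type counterpart of $J_a$ is

$$J_a^{\rm w}=\sup_{\lambda>0}\lambda^{7/2}\,\mathbb E\big[L^2\nu^{-1}1\{\xi>\lambda\}\big].$$

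**Theorem 3.2.** *Assume C1–C5.*

*i. Some common-bandwidth score has $\mathcal I(s)=\mathcal I_a$ if and only if $\xi$ almost surely takes at most one nonzero value.*

*ii. Every common-bandwidth score satisfies $\mathcal I(s)/\mathcal I_a\le6J_a^{\rm w}/J_a$.*

*iii. The ratio $J_a^{\rm w}/J_a$ can be made arbitrarily small by a choice of bounded design, with $A$ depending on the design.*

Reweighting the observations therefore cannot substitute for varying their bandwidths.

### 3.3 Joint Efficiency

In mean regression, one estimator of $\beta$ is efficient for all contrasts. The bandwidths in (2.3) depend on $a$, and this dependence is unavoidable.

**Theorem 3.3.** *Assume C1–C5 and $k\ge2$. There is no estimator $\hat\beta$ such that, for every $a\neq0$ and some $t_a>0$,*

$$R(a^T\hat\beta;a,t_a)=\Phi\Big(-\sqrt{\mathcal I_a\,t_a^{7/2}}\Big).$$

## 4 Numerical Examples

Let $X=1$, let the scalar $Z$ be centered and independent of $U$, and let $\nu,c,L$ be constant. The conventional score has a common bandwidth and the least squares instrument $\psi=Z/(c\,\mathbb EZ^2)$. By (S.9), its efficiency is

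$$\frac{\mathcal I(s)}{\mathcal I}=e_\kappa\,\frac{(\mathbb EZ^2)^{5/2}}{(\mathbb E|Z|)^{3/2}\,\min_\gamma\mathbb E|Z-\gamma|^{7/2}}.$$

The kernel factor $e_\kappa$ equals $1$ for the biweight and $0.820$ for the normal kernel. The value $e_\kappa^{-4/7}=1.12$ for the normal kernel agrees with Yamasaki and Tanaka (2019). Table 1 is computed from these formulas and involves no simulation.

**Table 1: Information Ratios**

| Law of $Z$ before centering | $\mathcal I/\mathcal I^o$ | Conventional score, biweight | Conventional score, normal kernel |
|---|---|---|---|
| Bernoulli(0.5) | 1 | 1 | 0.820 |
| Uniform | 1 | 0.816 | 0.670 |
| Bernoulli(0.1) | 0.604 | 0.758 | 0.622 |
| Normal (limit of truncations) | 1 | 0.653 | 0.535 |

With a nearly normal regressor, the conventional score with a normal kernel wastes almost half of the sample. For a Bernoulli($q$) treatment, the efficient centering is $q^{2/5}/\{q^{2/5}+(1-q)^{2/5}\}$. At $q=0.1$, not knowing $\alpha$ costs 40 percent of the information. In homoskedastic mean regression it costs nothing.

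## 5 Concluding Remarks

Under C1–C5, the constant coefficients of an SPLVC modal regression have an exact efficiency bound. It comes from an $L^{7/2}$ projection and is attained with bandwidths that depend on the observation and on the contrast.

The result has limits. Optimality over all estimators is proved for one-sided tail probabilities, and the mean squared error comparison covers only one-step estimators. The asymmetry bound $L$ must be supplied. The constant $16/105$ is derived for C4, and we do not treat other smoothness classes. Unbounded covariates and vanishing error scales are excluded. Both occur in the simulations of Ullah et al. (2023), and they can make (2.1) infinite, which suggests faster rates in such designs.

# Supplement

Constants $C$ may change from line to line but do not depend on $n$ or $w$. We often suppress $w$. The even and odd parts of a function $f$ are $f^e(y)=\{f(y)+f(-y)\}/2$ and $f^o=f-f^e$.

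## S1 Auxiliary Lemmas

### S1-1: The First Stage

**Lemma S1.** *Along a local sequence, $\|\tilde\theta-\theta_n\|_\infty=O_p(n^{-3/14}\sqrt{\log n})$. If $\rho$ is a square integrable, possibly random, function independent of the first-stage fold, then*

$$\int_0^1\rho^T(\tilde\theta-\theta_n)\,du=O_p(n^{-2/7})\,\|\rho\|_2 .$$

*In particular, $\tilde\beta-\beta_n=O_p(n^{-2/7})$.*

*Proof.* Let $\vartheta_I$ stack $\theta_n(u_I)$ and $\theta_n'(u_I)/N$. For $U\in I$, C2 gives $Y-D^T\vartheta=\epsilon+\Delta$ with $\Delta=D^T(\vartheta_I-\vartheta)+O(n^{-2/7})$. Hence

$$\mathbb EQ_{I,b}(\vartheta)=N\,\mathbb E\big[1\{U\in I\}(f_n*\phi_b)(-\Delta)\big].$$

By C3, convolution with $\phi_b$ changes $f_n$ and $f_n'$ by $O(b^2)$, and it changes $f_n''$ by $O(b)$. Also $f_n'(-\Delta)=c_n\Delta+O(\Delta^2)$, where $c_n=-f_n''(0|\cdot)$. By C1, the eigenvalues of $\Gamma_I=N\,\mathbb E[1\{U\in I\}c_nDD^T]$ lie in $[1/C,C]$.

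Put $e=\|\vartheta-\vartheta_I\|$ and $m_I=N\,\mathbb E[1\{U\in I\}f_n(0|W)]$. For $b\in\{h,H\}$ we obtain

$$\begin{aligned}
m_I-C(e^2+H^2)\le\mathbb EQ_{I,H}(\vartheta)&\le m_I-\min(e^2,1)/C+CH^2,\\
\nabla\mathbb EQ_{I,b}(\vartheta)&=\Gamma_I(\vartheta_I-\vartheta)+O(b^2+e^2),\\
-\nabla^2\mathbb EQ_{I,b}(\vartheta)&=\Gamma_I+O(b+e).
\end{aligned} \tag{S.1}$$

The upper bound in the first line uses C3 and the inequality $\min\{(D^Tx)^2,1\}\ge(D^Tx)^2\min(1,\|x\|^{-2})/C$.

The summands in the $j$th derivative of $Q_{I,b}$ are bounded by $CNb^{-j-1}$ and have variance at most $CNb^{-2j-1}$. Apply Bernstein's inequality with a union bound over intervals and grid points. With probability tending to one, these derivatives differ from their means by at most

$$C\{N\log n/(nb^{2j+1})\}^{1/2},\qquad j\le2.$$

This is $o(H^2)$ for $(j,b)=(0,H)$ and $o(H)$ for $(j,b)=(2,H)$. For $(j,b)=(1,h)$ it is $O(\varepsilon_n)$, where $\varepsilon_n=n^{-3/14}\sqrt{\log n}$.

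On this event, (S.1) gives in turn, uniformly in $I$,

$$\|\vartheta^0-\vartheta_I\|\le CH,\qquad \hat\Gamma=\Gamma_I+O(H),\qquad \|\vartheta^1-\vartheta_I\|\le C(H^2+\varepsilon_n)\le C\varepsilon_n.$$

Condition on the first half of the fold. Let $\zeta_I$ be the centered version of $\nabla Q_{I,h}(\vartheta^1)$ on the second half. Since $H\varepsilon_n+\varepsilon_n^2=o(n^{-2/7})$,

$$\vartheta^2-\vartheta_I=\hat\Gamma^{-1}\zeta_I+O(n^{-2/7}).$$

Bernstein's inequality now gives the uniform bound.

It also follows that

$$\int\rho^T(\tilde\theta-\theta_n)\,du=\sum_I\rho_I^T\zeta_I+O(n^{-2/7}\|\rho\|_2),$$

where the $\rho_I$ are conditionally fixed and satisfy $\|\rho_I\|^2\le CN^{-1}\int_I\|\rho\|^2$. Each observation falls in one interval. The conditional variance of the sum is therefore at most

$$\frac Cn\sum_I\|\rho_I\|^2Nh^{-3}\le Cn^{-4/7}\|\rho\|_2^2. \qquad\square$$

### S1-2: The Second Stage

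**Lemma S2.** *Problem (2.1) has a unique solution, with $\|d_a\|,\|\gamma_a\|_\infty\le A^{10}/\|a\|$ and $J_a>0$, and $\psi_a$ satisfies (2.2). Along a local sequence,*

$$\mathbb E|\hat\nu-\nu|+\mathbb E|\hat c-c|+\mathbb E|\hat r-r_a|+|\hat J-J_a|\xrightarrow{p}0 .$$

*Proof.* We have $A^{-6}\le\omega\le A^6$. For $r=Z^Td-X^T\gamma(U)$, C1 and Jensen's inequality give

$$\mathbb E[\omega|r|^{7/2}\mid U]\ge A^{-31/4}\big(\|d\|^2+\|\gamma(U)\|^2\big)^{7/4}. \tag{S.2}$$

The criterion is thus continuous, coercive and strictly convex on a closed affine subset of $\mathbb R^k\times L^{7/2}$. It has a unique minimizer, and its minimum is positive.

Comparison with $(d,\gamma)=(a/\|a\|^2,0)$ gives $\|d_a\|\le A^5/\|a\|$. The value $\gamma_a(u)$ minimizes the criterion conditionally on $U=u$, so comparison with zero gives $\|\gamma_a(u)\|\le A^5\|d_a\|$.

The first-order conditions are $\mathbb E[\omega|r_a|^{3/2}r_aX|U]=0$ and $\mathbb E[\omega|r_a|^{3/2}r_aZ]=\lambda a$. Multiplying the second by $d_a$ and using the first yields $\lambda=J_a$. This proves (2.2).

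Consider next the cube averages. By Lemma S1 and C3, the conditional means of $\phi_H$ and $-\phi_H''$ of the residuals converge in probability to $\nu$ and $c$, uniformly in $w$. Their conditional variances are $O(H^{-5})$. The number of cubes is at most a power of $\log n$. Cubes of probability below $n^{-1/9}$ therefore have vanishing total mass. On the others, the sampling errors are uniformly $o_p(1)$ by Chebyshev's inequality.

The population cube averages of $\nu$ and $c$ converge in $L^1$, because averaging is a contraction and continuous functions are dense. Clipping does not increase the error. This proves the claims for $\hat\nu$ and $\hat c$, and hence $\mathbb E|\hat\omega-\omega|\xrightarrow{p}0$.

On each of the $\lceil\log n\rceil$ intervals, the sample criterion is a bounded Lipschitz function of a bounded parameter of fixed dimension. Hoeffding's inequality on a grid shows that the full criterion is uniformly within $o_p(1)$ of its conditional mean, and hence of (2.1). The interval averages of $\gamma_a$ are feasible and converge to $\gamma_a$ in $L^{7/2}$. Thus $\hat J$ and $\mathbb E[\omega|\hat r|^{7/2}]$ both converge in probability to $J_a$.

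Finally, $(\hat r+r_a)/2$ is feasible in (2.1). Clarkson's inequality,

$$\Big|\frac{x+y}2\Big|^{7/2}+\Big|\frac{x-y}2\Big|^{7/2}\le\frac{|x|^{7/2}+|y|^{7/2}}2,$$

gives $\mathbb E[\omega|(\hat r-r_a)/2|^{7/2}]\le\{\mathbb E[\omega|\hat r|^{7/2}]-J_a\}/2\xrightarrow{p}0$. $\square$

### S1-3: Local Perturbations

Let $\delta_n=n^{-1/8}$. Let $\chi$ be smooth and even, with values in $[0,1]$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. The density

$$\bar f_n(y)=f_0(y)-\chi(y/\delta_n)f_0^o(y)$$

is symmetric on $[-\delta_n,\delta_n]$. Write $\bar P_n$ for the law with coefficients $(\alpha_0,\beta_0)$ and this error density.

For small $\eta>0$, mollify $x\mapsto\min\{1,(1+\eta-(1-\eta)x)_+\}$ over a radius $\eta/2$ to obtain a smooth function $\varrho$. Put $G(v)=v\varrho(v^2)$. Then $G$ is odd and supported in $[-2,2]$, and

$$G(v)=v\ \text{ for }|v|\le\eta,\qquad |G(v)-v|\le(1-\eta)|v|^3\ \text{ for all }v. \tag{S.3}$$

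As $\eta\to0$, $G$ converges uniformly to $G_*(v)=v(1-v^2)_+$. We will use

$$\int vG_*=\frac4{15},\qquad\int|v|^3|G_*|=\frac4{35},\qquad\int G_*^2=\frac{16}{105}. \tag{S.4}$$

Let $r=Z^Td-X^T\gamma(U)$ with $\gamma$ twice continuously differentiable. Define the following functions of $w$:

$$\mu_n=tn^{-2/7}r,\qquad\tau_n=-(f_0^e)'(\mu_n),\qquad b_n^*=(|\tau_n|/L)^{1/2},\qquad g_n(y)=\tau_nb_n^*\,G(y/b_n^*).$$

Set $g_n=0$ where $r=0$.

**Lemma S3.** *i. Let $Y-X^T\alpha_0(U)-Z^T\beta_0$ have conditional density $\bar f_n\pm g_n$ under $P_n^\pm$. For all sufficiently small fixed $\eta$, both $(P_n^+)$ and $(P_n^-)$ are local, with $\beta_n^\pm=\beta_0\pm tn^{-2/7}d$.*

*ii. Let $g(w,v)$ be odd and smooth in $v$, with three uniformly bounded derivatives. Suppose that it vanishes unless $1/C\le|v|\le C$, and that $|g|\le L|v|^3$. Then the error densities $\bar f_n(y)+n^{-3/7}g(w,n^{1/7}y)$, with coefficients $(\alpha_0,\beta_0)$, form a local sequence.*

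*Proof.* Replacing $r$ by $-r$ changes the sign of $g_n$, so for (i) it suffices to treat $q=\bar f_n+g_n$. Write $b=b_n^*$. Uniformly in $w$, $\tau_n=c\mu_n\{1+o(1)\}$. Hence $b\le Cn^{-1/7}$ and $|\mu_n|\le Cb^2$.

For $j\le3$ we have $|g_n^{(j)}|\le Cb^{3-j}$ and $|(f_0^o)^{(j)}(y)|\le C|y|^{3-j}$. Therefore $q-f_0$ is odd, is supported in $[-2\delta_n,2\delta_n]$, tends to zero with two derivatives, and has a bounded third derivative. In particular, $q$ is a density for large $n$.

Since $|\mu_n|\le\eta b$, (S.3) gives $q'(\mu_n)=(f_0^e)'(\mu_n)+\tau_n=0$. On a fixed neighborhood of zero, $q''\le-1/(2A)$, and outside that neighborhood $q=f_0$. So $\mu_n$ is the mode of $q$, and the error density $q(\mu_n+\cdot)$ satisfies C3 with a larger $M$. The bounds on its height and curvature follow from C5. The coefficients are $\beta_0+tn^{-2/7}d$ and $\alpha_0-tn^{-2/7}\gamma$, which satisfy C2. The required convergence to $P_0$ follows from the same bounds.

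It remains to check C4. Write $\mathcal O[q](y)=\{q(\mu_n+y)-q(\mu_n-y)\}/2$ and decompose $q=q_1+q_2+q_3$, where

$$q_1=f_0^e+\tau_ny,\qquad q_2=g_n-\tau_ny,\qquad q_3=\{1-\chi(y/\delta_n)\}f_0^o.$$

Since $q_1'(\mu_n)=0$, Taylor's theorem gives

$$|\mathcal O[q_1](y)|\le\frac{|y|^3}6\sup_{|x|\le|\mu_n|+|y|}|(f_0^e)'''(x)|.$$

We have $(f_0^e)'''(0)=0$. By C5, for small $\eta$ there is a $y_0>0$ such that, for $|y|\le y_0$ and large $n$,

$$|\mathcal O[q_1](y)|\le\tfrac\eta2L|y|^3,\qquad|q_3(y)|\le(1-\eta)L|y|^3.$$

The functions $q_2$ and $q_3$ are odd. They satisfy $|q_2(y)|\le(1-\eta)L|y|^3$, $|q_2'|\le Cb^2$ and $|q_3'(y)|\le Cy^2$. There are three ranges of $y$.

* If $|y|\le\eta b/2$, then $\mathcal O[q_2]=\mathcal O[q_3]=0$.
* If $\eta b/2<|y|\le\delta_n/2$, then $\mathcal O[q_3]=0$ and $|\mathcal O[q_2](y)-q_2(y)|\le C|\mu_n|b^2\le Cb^4=o(1)|y|^3$.
* If $\delta_n/2<|y|\le y_0$, then $|\mathcal O[q_2](y)|\le Cb^2|y|=o(1)|y|^3$ and $|\mathcal O[q_3](y)-q_3(y)|\le C|\mu_n|y^2=o(1)|y|^3$.

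In each range, $|\mathcal O[q](y)|\le\{1-\eta/2+o(1)\}L|y|^3$ uniformly in $w$. This proves C4 and part (i).

For (ii), the verification of C3 is the same, with mode zero. The odd part of the density is the sum of $q_3$ and the added term. These have disjoint supports for large $n$, and each is bounded by $L|y|^3$ for $|y|\le y_0$. $\square$

## S2 Proofs of Theorems

### S2-1: Proof of Theorem 2.1

For functions $g(w,v)$, use the Hilbert norm $\|g\|^2=\mathbb E[\nu^{-1}\int g^2dv]$. Define

$$g_a(w,v)=\operatorname{sgn}(r_a)\,v\,(tc|r_a|-Lv^2)_+=\operatorname{sgn}(r_a)\,L\,b_a^3\,G_*(v/b_a),\qquad b_a=(tc|r_a|/L)^{1/2}. \tag{S.5}$$

Since $\mathbb E[L^2b_a^7/\nu]=J_at^{7/2}$, (S.4) gives $\|g_a\|^2=\mathcal I_at^{7/2}$.

Apply Lemma S3(i) with $d=d_a$ and a smooth $\gamma$. The functions $n^{3/7}g_n(n^{-1/7}v)$ have supports in a fixed bounded interval. They converge uniformly to the function $g$ obtained from (S.5) by replacing $(r_a,G_*)$ with $(r,G)$. Letting $\eta\to0$, and letting $\gamma\to\gamma_a$ boundedly and in measure, makes $\|g-g_a\|$ arbitrarily small.

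The likelihood ratios of the samples under $P_n^\pm$ and $\bar P_n$ are $\ell^\pm=\prod_i(1\pm x_i)$, where $x_i=(g_n/\bar f_n)(\epsilon_i|W_i)$. Under $\bar P_n$, the $x_i$ have mean zero, are uniformly $O(n^{-3/7})$, and satisfy $n\,\mathbb Ex_i^2\to\|g\|^2$. Expanding the logarithm and applying Lindeberg's theorem gives

$$\log\ell^\pm=\pm\Lambda_n-\tfrac12\|g\|^2+o_p(1),\qquad\Lambda_n=\sum_ix_i\xrightarrow{d}\mathcal N(0,\|g\|^2). \tag{S.6}$$

For finitely many choices of $g$, the convergence is joint, and the limiting covariances are the inner products.

Let $E_n=\{T_n>a^T\beta_0\}$. Since $a^T\beta_n^\pm=a^T\beta_0\pm tn^{-2/7}$,

$$\limsup_n\{P_n^-(E_n)+P_n^+(E_n^c)\}\le2R(T;a,t).$$

Let $F_n$ be the symmetric difference of $E_n$ and $\{\ell^+>\ell^-\}$. With expectations under $\bar P_n$,

$$P_n^-(E_n)+P_n^+(E_n^c)=\bar{\mathbb E}\min(\ell^+,\ell^-)+\bar{\mathbb E}\big[|\ell^+-\ell^-|1_{F_n}\big].$$

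By (S.6) and Fatou's lemma, the first term on the right has lower limit at least $2\Phi(-\|g\|)$. Thus

$$0\le\limsup_n\bar{\mathbb E}\big[|\ell^+-\ell^-|1_{F_n}\big]\le2R(T;a,t)-2\Phi(-\|g\|). \tag{S.7}$$

Let $g\to g_a$. $\square$

### S2-2: Proof of Theorem 2.2

Fix one rotation and condition on the first two folds. Then $\hat\epsilon=\epsilon+\Delta$, where

$$\Delta=X^T(\alpha_n-\tilde\alpha)(U)+Z^T(\beta_n-\tilde\beta).$$

By Lemma S1, $\sup|\Delta|=O_p(n^{-3/14}\sqrt{\log n})$. Define

$$b_n=n^{3/7}\,\mathbb E\int s(W,v)f_n^o(n^{-1/7}v|W)\,dv.$$

C3 gives $|f_n^o(y)|\le C|y|^3$ for all $y$. Together with C4 and the envelope, this gives $\limsup|b_n|\le B(s)$. The envelope also implies that replacing $s$ by $\hat s$ changes $b_n$ by $o_p(1)$.

Put $F(y,\Delta)=\{f_n(y-\Delta)-f_n(-y-\Delta)\}/2$. Then

$$\partial_\Delta F=-\tfrac12\int_{-y}^yf_n''(x-\Delta)\,dx=c_ny+O\big(|y|(|y|+|\Delta|)\big).$$

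Let $\hat\psi=\int v\hat s\,dv$. Since $\hat s$ is odd,

$$\begin{aligned}
\mathbb E\big[n^{2/7}\hat s(W,n^{1/7}\hat\epsilon)\big]&=n^{1/7}\,\mathbb E\int\hat s(W,v)F(n^{-1/7}v,\Delta)\,dv\\
&=n^{-2/7}b_n+\mathbb E[c_n\hat\psi\Delta]+o_p(n^{-2/7}).
\end{aligned}$$

Here we used $n^{-1/7}\sup|\Delta|+\sup\Delta^2=o_p(n^{-2/7})$.

Let $\rho(u)=f_U(u)\,\mathbb E[c_n\hat\psi X|U=u]$, where $f_U$ is the density of $U$. We have $c_n\hat\psi\to c\psi$ in $L^2$, in probability. So (2.2) gives $\|\rho\|_2=o_p(1)$ and $\mathbb E[c_n\hat\psi Z]=a+o_p(1)$. The function $\rho$ is independent of the first-stage fold. Lemma S1 therefore yields

$$\mathbb E[c_n\hat\psi\Delta]=a^T(\beta_n-\tilde\beta)+o_p(n^{-2/7}),$$

which cancels the error of $a^T\tilde\beta$.

For the centered part, the conditional variance of $n^{-3/7}\sum_i\{\hat s(W_i,n^{1/7}\hat\epsilon_i)-s(W_i,n^{1/7}\epsilon_i)\}$ is at most

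$$C\,\mathbb E\int\{\hat s(W,v+n^{1/7}\Delta)-s(W,v)\}^2dv=o_p(1),$$

because $n^{1/7}\sup|\Delta|=o_p(1)$. Averaging the three rotations gives

$$n^{2/7}(T_s-a^T\beta_n)-b_n=n^{-3/7}\sum_{i=1}^n\big\{s(W_i,n^{1/7}\epsilon_i)-\mathbb E\,s(W,n^{1/7}\epsilon)\big\}+o_p(1). \tag{S.8}$$

The terms are uniformly $O(n^{-3/7})$, and their total variance tends to $S^2(s)$. This limit is positive by (2.2). Lindeberg's theorem gives the normal limit and the bound $R\le\Phi(-\{t-B\}/S)$.

For equality, apply Lemma S3(ii) with $g=L|v|^3\varsigma(w,v)$, where $\varsigma$ is a mollification in $v$ of $\operatorname{sgn}(s)1\{\eta\le|v|\le1/\eta\}$. Along this sequence, $b_n\to\mathbb E\int sg\,dv$. The contribution of $q_3$ vanishes because it comes from $|v|\ge n^{1/56}$. By dominated convergence, this limit can be made arbitrarily close to $B(s)$. $\square$

### S2-3: Proof of Theorem 2.3

The summand in (2.3) is $n^{2/7}\hat s(W_i,n^{1/7}\hat\epsilon_i)$, where $\hat s$ is the plug-in version of

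$$s_a=\frac{15}{4J_at^{5/2}}\cdot\frac{g_a}{\nu}.$$

By (S.4) and (S.5), $\int vs_a\,dv=\psi_a$, which satisfies (2.2). The function $s_a$ has bounded support in $v$. It is Lipschitz in $(v,r_a,c,\nu,J_a)$ on the relevant bounded sets, including at $r_a=0$. Lemma S2 therefore verifies the requirements on $\hat s$.

Using (S.4) again,

$$B(s_a)=\frac{15}{4J_at^{5/2}}\cdot\frac4{35}J_at^{7/2}=\frac{3t}7,\qquad S^2(s_a)=\frac{225}{16J_a^2t^5}\cdot\frac{16}{105}J_at^{7/2}=\frac{15}{7J_at^{3/2}}.$$

Hence $(t-B)^2/S^2=\frac{16}{105}J_at^{7/2}$, and Theorem 2.2 applies. $\square$

### S2-4: Proofs of Corollary 3.1 and Theorem 3.2

The oracle problem is (2.1) restricted to $\gamma=0$, so $\mathcal I_a\le\mathcal I_a^o$. By convexity, equality holds exactly when $(d^o,0)$ satisfies the first-order condition in $\gamma$. This proves Corollary 3.1.

For a common-bandwidth score, (3.1) becomes

$$\mathcal I(s)=\frac{16}{105}\cdot\frac{e_\kappa}{(\mathbb EL|\psi|)^{3/2}\,\mathbb E\nu\psi^2},\qquad e_\kappa=\frac{(3/7)^{3/2}(15/7)}{(\int|\kappa||v|^3)^{3/2}\int\kappa^2}. \tag{S.9}$$

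The factor $e_\kappa$ is invariant under rescaling of the bandwidth, so we may take $\int|\kappa||v|^3=3/7$. Since $|G_*(v)-v|\le|v|^3$, we have $\int\kappa G_*\ge4/7$. Cauchy–Schwarz and (S.4) then give $\int\kappa^2\ge15/7$. Hence $e_\kappa\le1$.

(i) By (2.2), $\mathbb E[c\psi r_a]=1$. Hölder's inequality gives

$$1\le\mathbb E\big[(L|\psi|)^{3/7}(\nu\psi^2)^{2/7}(\omega|r_a|^{7/2})^{2/7}\big]\le(\mathbb EL|\psi|)^{3/7}(\mathbb E\nu\psi^2)^{2/7}J_a^{2/7}.$$

Thus $\mathcal I(s)=\mathcal I_a$ requires $L|\psi|$, $\nu\psi^2$ and $L^2\nu^{-1}\xi^{7/2}$ to be proportional. This forces $\xi=0$ where $\psi=0$, and it forces $\xi$ to be constant elsewhere. Conversely, if $\xi$ has a single nonzero value, then $s_a$ itself has a common bandwidth.

(ii) For $\lambda>0$, the bound $\xi\le\lambda+(\xi-\lambda)_+$ and Cauchy–Schwarz give

$$1\le\mathbb E[L|\psi|\xi]\le\lambda\,\mathbb EL|\psi|+(\mathbb E\nu\psi^2)^{1/2}\big\{\mathbb E[L^2\nu^{-1}(\xi-\lambda)_+^2]\big\}^{1/2}.$$

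The last expectation is at most

$$J_a^{\rm w}\int_\lambda^\infty2(x-\lambda)x^{-7/2}dx=\tfrac8{15}J_a^{\rm w}\lambda^{-3/2}.$$

Taking $\lambda=3/(7\,\mathbb EL|\psi|)$ yields

$$\frac1{(\mathbb EL|\psi|)^{3/2}\,\mathbb E\nu\psi^2}\le\frac{49}{16}\cdot\frac8{15}\Big(\frac73\Big)^{3/2}J_a^{\rm w}<6J_a^{\rm w}.$$

Combine this with (S.9).

(iii) Take $X=1$ and $k=a=1$, with $\nu,c,L$ constant. Let $Z$ be symmetric and independent of $U$, with $|Z|\le K$ and $P(|Z|>\lambda)=\lambda^{-7/2}$ for $1\le\lambda<K$. Then $r_a=Z$, and $J_a^{\rm w}/J_a=1/(1+\frac72\log K)$. Let $K\to\infty$. $\square$

### S2-5: Proof of Theorem 3.3

Suppose that such a $\hat\beta$ exists, and let $g_a$ be (S.5) with $t=t_a$. Apply (S.7) to $T=a^T\hat\beta$. Its right side tends to zero as $g\to g_a$. For each $\varepsilon>0$,

$$\bar P_n(F_n)\le\bar P_n(|\ell^+-\ell^-|\le\varepsilon)+\varepsilon^{-1}\bar{\mathbb E}\big[|\ell^+-\ell^-|1_{F_n}\big].$$

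Use (S.6), and let first $n\to\infty$, then $g\to g_a$, and then $\varepsilon\to0$. This shows that

$$\lim_{g\to g_a}\limsup_n\bar P_n(F_n)=0. \tag{S.10}$$

The law $\bar P_n$ does not depend on $a$.

Fix linearly independent vectors $a_1,a_2$, and put $a_3=-(a_1+xa_2)$ with $x>0$. The three events $\{a_j^T(\hat\beta-\beta_0)>0\}$ have empty intersection. Suppose that $g_{a_1},g_{a_2},g_{a_3}$ were linearly independent. By the joint version of (S.6), the three events $\{\ell_j^+>\ell_j^-\}$ would then occur together with limiting probability bounded away from zero as the approximations converge. This contradicts (S.10), so the three functions are linearly dependent.

By (2.2), the linear map $g\mapsto\mathbb E[c\nu^{-1}Z\int vg\,dv]$ sends $g_a$ to a positive multiple of $a$. Therefore $g_{a_1}$ and $g_{a_2}$ are linearly independent, and

$$g_{a_3}=\lambda_1g_{a_1}+\lambda_2g_{a_2}, \tag{S.11}$$

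where $\lambda_1,\lambda_2\neq0$ and $\lambda_2/\lambda_1$ is a fixed positive multiple of $x$.

For each $w$, the function $g_{a_j}(w,\cdot)$ is either zero or has exactly one point of nondifferentiability in $(0,\infty)$. By (S.11), these points must coincide for $j=1,2$ at almost every $w$ where both functions are nonzero. So $g_{a_j}=\sigma_j g^*$ for $j=1,2$, with a common function $g^*$ and $\sigma_j=\operatorname{sgn}(r_{a_j})$. Since $g_{a_1}$ and $g_{a_2}$ are linearly independent, the pair $(\sigma_1,\sigma_2)$ takes two linearly independent values with positive probability.

Comparing the coefficients of $v^3$ near zero in (S.11) gives $\lambda_1\sigma_1+\lambda_2\sigma_2\in\{-1,0,1\}$ almost surely. Hence $(\lambda_1,\lambda_2)$ lies in a set of at most nine points that does not depend on $x$. But $\lambda_2/\lambda_1$ takes infinitely many values as $x$ varies, which is a contradiction. $\square$
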